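# A Short Convergence Proof for Private Federated Clustering with Random Rebalancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Hu, Kim and Li introduced RR-Cluster, which reduces privacy noise in federated clustering by giving every cluster at least $B$ client updates. Their convergence theorem bounds the error of a cluster model after one round. We give a short proof of a stronger, corrected bound. The proof compares the round with one exact gradient step and controls the difference by a single expectation. It needs no random effective step size and no high-probability count of correctly clustered clients. A correction is necessary: the printed contraction factor has the smoothness constant $L$ where the strong convexity constant $\lambda$ belongs. Our bound implies the corrected inequality for every condition number. It implies the printed one when $L/\lambda\le 2\rho/B$, where $\rho$ is the largest possible cluster size. Above this threshold we give counterexamples.

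## 1 Introduction

Federated clustering trains $k$ models for $M$ clients whose cluster memberships are unknown. Under differential privacy, a model that receives few updates is dominated by noise. RR-Cluster [1] addresses this by moving randomly selected updates from large groups to small ones. Its main convergence result [1, Section 4.2] concerns the version built on IFCA [2]. It says that one round contracts each model toward its optimum, up to an additive error.

The proof in [1] separates a group into correctly and incorrectly assigned clients, and subdivides the latter by true cluster. The correct clients produce a gradient step of random length. The proof must therefore bound three random cardinalities, and it combines $k+3$ failure events.

We observe that this separation is unnecessary. The server *averages* the updates in a group, so a full exact gradient step can be taken out of the average, whatever the group contains. Each client leaves behind a centered sampling error and a bias, and the bias is zero for correctly handled clients. We bound the remainder in expectation and apply Markov's inequality once.

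The theorem cannot be proved exactly as printed, because its contraction factor is wrong for ill-conditioned losses. We make three contributions.

- We prove a one-round bound with contraction factor $1-\gamma\lambda$ and a smaller additive error (Theorem 4.5). The complete proof is Appendices A.1 and A.2, and it uses no lemma of [1].
- We deduce the inequality of [1], with $\lambda$ replacing $L$ in the contraction factor in general, and verbatim when $L/\lambda\le2\rho/B$ (Corollary 4.6).
- We show that this threshold is sharp. We also show that an independence convention, used in [1] without being stated, cannot be dropped (Section 5).

The privacy accounting of [1] is a separate matter, and we make no claim about it.

## 2 Related Works and Background

**Convergence of Federated Clustering.** The closest work is [1], whose argument adapts the analysis of IFCA by Ghosh et al. [2]. From [2] we take sample splitting and the use of Chebyshev's inequality to control a client's choice of model. From [1] we take the three causes of misassignment and the two Gaussian tail estimates. We know of no other proof of the convergence theorem of [1].

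**Perturbed Gradient Steps.** Comparing an iteration with an ideal gradient step is a standard device. Balakrishnan, Wainwright and Yu [3] use it for gradient EM, and Ajalloeian and Stich [4] study general gradient oracles with bias and centered noise. Weighting a clustering mistake by the distance between the confused centers appears in Gao and Zhang [5]. Our contribution is to apply these ideas to RR-Cluster, where they remove the counting argument.

Besides the inequalities of Markov and Chebyshev, we use two standard facts.

**Fact 2.1 (Gradient step).** If $F$ is $\lambda$-strongly convex and $L$-smooth with minimizer $\theta^*$, and $0<\gamma\le1/L$, then
$$\|\theta-\gamma\nabla F(\theta)-\theta^*\|\le(1-\gamma\lambda)\|\theta-\theta^*\|.$$

Indeed, $h=\frac12\|\cdot\|^2-\gamma F$ satisfies $0\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\frac{1-\gamma\lambda}{2}\|y-x\|^2$. This makes $\nabla h$ Lipschitz with constant $1-\gamma\lambda$ [6, Theorem 2.1.5].

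**Fact 2.2 (Gaussian tails).** We have $\Pr(\mathcal N(0,\sigma^2)\ge1)\le\frac{\sigma}{\sqrt{2\pi}}e^{-1/(2\sigma^2)}$. For $Z\sim\mathcal N(0,I_d)$ and $x>0$, we have $\Pr(\|Z\|^2\ge d+2\sqrt{dx}+2x)\le e^{-x}$ [7, Lemma 1].

## 3 Federated Clustering with Random Rebalancing

We fix notation (Section 3.1), describe one round (Section 3.2), and record the conventions of the analysis (Section 3.3).

### 3.1 Problem Formulation

There are $k\ge2$ distributions $\mathcal D_1,\dots,\mathcal D_k$. Client $i\in[M]$ draws its data from $\mathcal D_{c_i}$. The population loss $F^j(\theta)=\mathbb E_{z\sim\mathcal D_j}f(\theta;z)$ has minimizer $\theta_j^*\in\mathbb R^d$. Put
$$D_{ac}=\|\theta_a^*-\theta_c^*\|,\qquad \Delta=\min_{a\ne c}D_{ac}>0.$$
The rebalancing threshold satisfies $1\le B<M/k$, and $\rho=M-(k-1)B$.

### 3.2 RR-Cluster Plugged into IFCA

Given models $\theta_1,\dots,\theta_k$, one round of [1, Algorithm 2] runs as follows.

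1. **Choice.** Client $i$ chooses $a_i\in\arg\min_aF_i(\theta_a)$, where $F_i$ is its average loss on an i.i.d. batch.
2. **Gradient.** It sends $g_i$, the average of $\nabla f(\theta_{a_i};z)$ over an i.i.d. batch.
3. **Identifier.** The server adds $\mathcal N(0,\sigma_s^2I_k)$ to the one-hot vector of $a_i$. The largest coordinate determines the group of client $i$.
4. **Rebalancing.** Groups with fewer than $B$ clients are filled to exactly $B$ with random clients from larger groups. The final groups $S_1,\dots,S_k$ all have size at least $B$.
5. **Update.** With clipping threshold $C_\theta$ and $Z_j\sim\mathcal N(0,I_d)$,
$$\theta_j^+=\theta_j-\frac{\gamma}{|S_j|}\Big(\sum_{i\in S_j}g_i+2\sigma_\theta C_\theta Z_j\Big).$$

### 3.3 Conventions

The proof in [1] relies on each of the following conventions, and we adopt them.

**Inactive clipping.** All clients participate, each sends one gradient, and clipping does not change it. Yang et al. obtain the last property by assuming bounded gradients. No strongly convex loss has bounded gradients on all of $\mathbb R^d$, so a literal reading would make their theorem vacuous. We keep only the intended consequence.

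**Independent batches.** The batches in Steps 1 and 2 are fresh, and are independent of each other, across clients, and of the server's randomness. This is explicit in [2, Section 5]. It is implicit in [1, Appendix B.2], where variances are added over a data-dependent set of clients.

**Step size.** We take $0<\gamma\le1/L$. The proof in [1] imposes this restriction on its effective step size, which equals $\gamma$ when all assignments are correct.

## 4 Theoretical Analysis

### 4.1 Convergence of RR-Cluster

We need only the following assumptions from [1].

**Assumption 4.1.** Each $F^j$ is $\lambda$-strongly convex with an $L$-Lipschitz gradient.

**Assumption 4.2.** For $z\sim\mathcal D_j$ and any $\theta$, the loss $f(\theta;z)$ has variance at most $\eta^2$. Its gradient has mean $\nabla F^j(\theta)$, and $\mathbb E\|\nabla f(\theta;z)-\nabla F^j(\theta)\|^2\le v^2$.

**Assumption 4.3.** The size $n_j$ of each group satisfies $\mathbb E(n_j-M/k)^2\le\mu^2$. It may be measured either before or after rebalancing.

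Fix $\beta\in(0,\frac12)$ and $\delta\in(0,1)$. As in [1], define
$$r=\Big(\frac12-\beta\Big)\sqrt{\frac\lambda L}\,\Delta,\qquad \chi=\sqrt{d+2\sqrt{d\ln(4/\delta)}+2\ln(4/\delta)},$$
$$\tau=\underbrace{\frac{8\eta^2k}{\beta^2\lambda^2\Delta^4}}_{\tau_1}+\underbrace{\frac{\sigma_sk}{\sqrt\pi}e^{-1/(4\sigma_s^2)}}_{\tau_2}+\underbrace{\frac{k^2\mu^2}{(M/k-B)^2}}_{\tau_3}.$$

For a fixed group $j$, the *bias* of client $i$ is
$$b_i=\nabla F^{c_i}(\theta_{a_i})-\nabla F^j(\theta_j).$$

**Lemma 4.4.** *Suppose that Assumptions 4.1–4.3 hold and $\|\theta_a-\theta_a^*\|\le r$ for all $a$. Then, for each $j$,*
$$\mathbb E\sum_{i\in S_j}\|b_i\|\le\tau L\Delta M.$$

Confusing two clusters at distance $D$ costs $O(D)$ but has probability $O(D^{-2})$. This is why only the minimum separation appears. The proof is in Appendix A.1.

**Theorem 4.5.** *Under the hypotheses of Lemma 4.4, for each $j\in[k]$, with probability at least $1-\delta$,*
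$$\|\theta_j^+-\theta_j^*\|\le(1-\gamma\lambda)\|\theta_j-\theta_j^*\|+\epsilon_0,$$
*where*
$$\epsilon_0=\frac{2\gamma v}{\delta\sqrt B}+\frac{2\tau\gamma L\Delta M}{\delta B}+\frac{2\gamma\sigma_\theta C_\theta}{B}\chi .$$

The proof is in Appendix A.2. Appendix A.3 iterates the bound over $T$ rounds.

### 4.2 Recovering the Bound of Yang et al.

The inequality stated in [1] is
$$\|\theta_j^+-\theta_j^*\|\le(1-\gamma L\omega)\|\theta_j-\theta_j^*\|+\epsilon,\qquad \omega=\frac{B-2\tau M/\delta}{2\rho},\tag{1}$$
with probability at least $1-\delta$, where
$$\epsilon=\frac{4v}{\sqrt{\delta(B\delta-4\tau M)}}+\frac{6\tau\gamma L\Delta M}{\delta B}+\frac{8\gamma vk\sqrt{\tau kM}}{B\delta^{3/2}}+\frac{2\gamma\sigma_\theta C_\theta}{B}\chi .$$

This expression is defined only when $B\delta>4\tau M$. Its first term has no factor $\gamma$ because the proof in [1] drops the step size there, which presumes a bounded step. We compare the bounds for $\gamma\le2$, which is automatic if $L\ge\frac12$. For larger $\gamma$, the first term should be multiplied by $\gamma/2$.

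**Corollary 4.6.** *Assume the hypotheses of Theorem 4.5, together with $B\delta>4\tau M$ and $\gamma\le2$.*

*(a) Inequality (1) holds with $1-\gamma\lambda\omega$ in place of $1-\gamma L\omega$.*

*(b) Inequality (1) holds as printed if $L\omega\le\lambda$, and in particular if $L/\lambda\le2\rho/B$.*

*Proof.* The first term of $\epsilon$ is at least $4v/(\delta\sqrt B)$, so $\epsilon_0\le\epsilon$ term by term. Also $\omega\le B/(2\rho)\le\frac12$. Hence $1-\gamma\lambda\le1-\gamma\lambda\omega$ always, and $1-\gamma\lambda\le1-\gamma L\omega$ when $L\omega\le\lambda$. ∎

**Discussion of the Simplification.** IFCA with gradient averaging divides by the total number of clients, so its effective step does depend on the size of a cluster. RR-Cluster divides by $|S_j|$, and our proof exploits this difference. It uses only two failure events. The contraction factor no longer involves $B$, $\rho$, $\tau$ or $\delta$, and the third term of $\epsilon$ disappears. The additional separation assumption of [1], which imposes lower bounds on $\Delta$ and $M$, is not needed.

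## 5 Counterexamples

The proof in [1] replaces $1-\hat\gamma\lambda L/(\lambda+L)$ by $1-\hat\gamma L/2$, where $\hat\gamma$ is its effective step size. The valid replacement is $1-\hat\gamma\lambda/2$. Our first example shows that no other argument can repair this step.

**Proposition 5.1.** *Suppose that $k$ divides $M$ and $L/\lambda>2\rho/B$. For every $\delta\in(0,1)$, some instance with these parameters satisfies the hypotheses of Corollary 4.6 and violates (1) with probability arbitrarily close to $1$.*

Our second example shows that independent batches are needed even when the contraction factor is not at issue.

**Proposition 5.2.** *Suppose that Steps 1 and 2 use the same batch. For every $\delta\in(0,1)$ and $\gamma\in(0,1]$, there are instances with $\lambda=L=1$ that satisfy all other hypotheses of Corollary 4.6 and violate (1) with probability arbitrarily close to $1$.*

Both examples also satisfy the separation assumption of [1]. Their proofs are in Appendix B, and neither is used to prove Theorem 4.5.

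## 6 Conclusion

One round of RR-Cluster is an exact gradient step plus an error of small expectation and Gaussian noise. This gives a short proof of a strengthened, corrected convergence theorem and identifies the condition numbers for which the printed bound is valid. Extending the argument to active clipping and to several local steps remains to be done.

## Appendix A Convergence Analysis

### A.1 Proof of Lemma 4.4

Since each $\nabla F^c$ vanishes at $\theta_c^*$, smoothness gives
$$\|b_i\|\le L(D_{a_ic_i}+r)+Lr\le L(D_{a_ic_i}+\Delta).$$
Moreover, $b_i=0$ if $a_i=c_i=j$. Every other member of $S_j$ falls under one of three cases.

**Wrong choice ($a_i\ne c_i$).** Fix $i$ and $a\ne c=c_i$. Write $D=D_{ac}\ge\Delta$ and $s=(\frac12-\beta)\Delta$, so that $r\le s$ and $Lr^2=\lambda s^2$. Strong convexity and smoothness give
$$F^c(\theta_a)-F^c(\theta_c)\ge\frac\lambda2(D-s)^2-\frac\lambda2s^2=\frac\lambda2D(D-2s)\ge\lambda\beta\Delta D.\tag{2}$$
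The left side is the mean of $F_i(\theta_a)-F_i(\theta_c)$. This variable has standard deviation at most $2\eta$, and it is nonpositive when $a_i=a$. In that event $\|b_i\|\le2LD$. By Chebyshev's inequality,
$$\mathbb E\big[\|b_i\|\,\mathbf 1\{a_i=a\}\big]\le2LD\cdot\frac{4\eta^2}{(\lambda\beta\Delta D)^2}\le\frac{\tau_1L\Delta}{k}.$$
Summing over $a$ and $i$ gives at most $\tau_1L\Delta M$.

**Right choice, placed in group $j$ by identifier noise ($a_i=c_i\ne j$).** Here $\|b_i\|\le L\Delta$. The noise in coordinate $j$ must exceed that in coordinate $a_i$ by at least $1$. By Fact 2.2, this has probability $\Pr(\mathcal N(0,2\sigma_s^2)\ge1)\le\tau_2$. The total contribution is at most $\tau_2L\Delta M$.

**Right choice, moved into group $j$ by rebalancing.** Again $\|b_i\|\le L\Delta$. Group $j$ receives clients only if $n_j\le B$, whichever way $n_j$ is measured. By Assumption 4.3 and Chebyshev's inequality, this has probability at most $\mu^2/(M/k-B)^2\le\tau_3$. At most $M$ clients are received, so the contribution is at most $\tau_3L\Delta M$.

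Adding the three contributions proves the lemma. ∎

### A.2 Proof of Theorem 4.5

Let $n=|S_j|\ge B$ and $\xi_i=g_i-\nabla F^{c_i}(\theta_{a_i})$. Then $g_i=\nabla F^j(\theta_j)+b_i+\xi_i$, so
$$\theta_j^+-\theta_j^*=\big(\theta_j-\gamma\nabla F^j(\theta_j)-\theta_j^*\big)-\gamma R-\frac{2\gamma\sigma_\theta C_\theta}{n}Z_j,\qquad R=\frac1n\sum_{i\in S_j}(b_i+\xi_i).\tag{3}$$

Condition on all choices and groups. The $\xi_i$ are then independent and centered, with second moments at most $v^2$. Their average over $S_j$ therefore has second moment at most $v^2/n\le v^2/B$. Together with Lemma 4.4, this gives
$$\mathbb E\|R\|\le m:=\frac v{\sqrt B}+\frac{\tau L\Delta M}B .$$

By Markov's inequality, $\|R\|\le2m/\delta$ except with probability at most $\delta/2$. By Fact 2.2, $\|Z_j\|\le\chi$ except with probability at most $\delta/4$. Outside these two events, take norms in (3) and apply Fact 2.1 to the first term. This gives the theorem. ∎

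**Remark A.1.** Algorithm 2 of [1] evaluates $g_i$ at the chosen model $\theta_{a_i}$, as we do. The proof in [1] instead evaluates every gradient of group $j$ at $\theta_j$. It then uses $D_{ac}\le\Delta$, which requires $\Delta_{\max}:=\max D_{ac}$ to equal $\Delta$.

Our argument covers that update rule too. Replace $\theta_{a_i}$ by $\theta_j$ in $b_i$ and $\xi_i$. Then $b_i=0$ if $c_i=j$, and $\|b_i\|\le2L\Delta_{\max}$ otherwise. By the three probability estimates in Appendix A.1, $S_j$ contains at most $\tau M$ clients with $c_i\ne j$ in expectation. So Theorem 4.5 holds with second error term $4\tau\gamma L\Delta_{\max}M/(\delta B)$, and Corollary 4.6 follows when $\Delta_{\max}=\Delta$.

### A.3 Convergence over $T$ Rounds

**Corollary A.2.** *Suppose that Assumptions 4.1–4.3 hold in every round, conditionally on the past. If $\|\theta_j^0-\theta_j^*\|\le r$ for all $j$ and $\epsilon_0\le\gamma\lambda r$, then with probability at least $1-kT\delta$,*
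$$\max_j\|\theta_j^T-\theta_j^*\|\le(1-\gamma\lambda)^Tr+\frac{\epsilon_0}{\gamma\lambda}.$$

*Proof.* Since $(1-\gamma\lambda)r+\epsilon_0\le r$, a round in which Theorem 4.5 succeeds for all $j$ preserves its hypothesis. Take a union bound over clusters and rounds, and sum the geometric series. ∎

## Appendix B Proofs of the Counterexamples

The separation assumption of [1] has three parts:

- an initialization condition;
- a lower bound on $\Delta$ of order at most $k^{3/4}M^{-1}B^{-1/2}$;
- the inequality $\tau M>B\Delta/2-\rho/(\gamma L)$.

We meet the first by treating our round as the initial one, and the second by taking $\Delta$ or $M$ large. The third holds whenever $\gamma LB\Delta\le2\rho$. In both examples the transmitted gradients are bounded, so a fixed $C_\theta$ makes clipping inactive.

### B.1 Proof of Proposition 5.1

Take $d=2$, equal cluster sizes, and deterministic losses
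$$F^c(\theta)=\tfrac12(\theta-\theta_c^*)^\top\operatorname{diag}(\lambda,L)\,(\theta-\theta_c^*).$$
Thus $\eta=v=0$. Choose the optima with $\Delta$ as large as required. Then choose $\gamma\le\min\{1,\,1/L,\,2\rho/(LB\Delta)\}$. Let $\theta_a=\theta_a^*+(t,0)$ for all $a$, where $0<t<r$. By (2), every client chooses correctly.

Let $\sigma_s,\sigma_\theta\to0$. With probability tending to $1$, no identifier changes and every group has size $M/k$. Group sizes are bounded by $M$, so we may take $\mu\to0$. Hence $\tau\to0$, $\epsilon\to0$, and eventually $B\delta>4\tau M$.

The left side of (1) tends in probability to $(1-\gamma\lambda)t$. The right side tends to $(1-\gamma LB/(2\rho))t$, which is strictly smaller. ∎

### B.2 Proof of Proposition 5.2

Take $d=1$, $k=2$, $\theta_1=\theta_1^*=0$, $\theta_2=\theta_2^*=1$ and $\beta=\frac14$. Let $M$ be a large multiple of $4$, with $M/2$ clients per cluster and $B=M/4$. Then $\gamma LB\Delta\le2\rho$. Put
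$$p=\frac{\delta}{20000},\qquad h(x)=\big(1+\sin(5x/p)\big)\cos^2(\pi x/2).$$
Then $|h|\le2$, $h(0)=1$, $h'(0)=5/p$ and $h(\pm1)=h'(\pm1)=0$.

Each client of cluster $c$ has one data point, with loss
$$\tfrac12(\theta-\theta_c^*)^2+w\,h(\theta-\theta_c^*).$$
Here $w=1-p$ with probability $p$, and $w=-p$ otherwise. Since $w$ is centered with variance at most $p$, we may take $\lambda=L=1$, $\eta^2=4p$, and a finite $v$ independent of $M$.

*The claimed bound.* By symmetry, each group size before rebalancing has mean $M/2$. It is a sum of $M$ independent indicators, and rebalancing can only bring it closer to $M/2$. So we may take $\mu^2=M/4$. Fix $\sigma_\theta$, and fix $\sigma_s$ with $\tau_2\le p$. For large $M$,
$$\tau\le1024p+p+16/M\le1026p<\delta/16 .$$
Thus $B\delta-4\tau M$ is at least a positive constant times $M$. The right side of (1) is then
$$\epsilon=24\gamma\tau/\delta+o(1)\le\tfrac32\gamma+o(1).$$

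*The actual step.* A client with $w=-p$ chooses correctly and sends the gradient $-5$. A client with $w=1-p$ chooses incorrectly and sends $\pm1$. With probability tending to $1$, at most $2pM$ clients are of the second kind, so they make up less than half of either final group.

The average gradient in each group is then at most $-2$. The privacy noise in the update tends to $0$ in probability. Hence $|\theta_j^+-\theta_j^*|\ge2\gamma-o(1)$ with probability tending to $1$, which violates (1). ∎
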